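# Tiny Indexes for $c$-Approximate $k$-Nearest Neighbor Queries: A Threshold at $c=\sqrt3$ for Euclidean Candidate Lists

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The SRS method keeps a few numbers per point and uses them to select a list of candidates, which it then fetches and verifies. It was proposed for both $c$-approximate nearest neighbor queries and $c$-approximate $k$-nearest neighbor ($c$-$k$-ANN) queries. We ask how an index must grow with $k$ when the list is computed from the index and the query alone. We consider inputs in the Euclidean unit ball whose query is at least a constant distance from the data, with $n$ large relative to $k$.

The answer changes exponentially at $c=\sqrt3$. For every $c<\sqrt3$, a suitable distance constant and infinitely many $n$, every such index needs $(\log k)^{\Omega(1)}$ bits per point. This holds even if the index depends arbitrarily on the data, lists half of the dataset, and succeeds with probability only $0.1$. For every $c>\sqrt3$, $O(\log\log k)$ bits per point suffice, with a list of any constant fraction of the dataset. We also give a counterexample to the $c$-$k$-ANN guarantee stated for SRS.

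## 1. INTRODUCTION

Many similarity search methods work in two stages. A small index nominates candidates, and their true distances decide the answer. SRS, due to Sun, Wang, Qin, Zhang and Lin [18], shows how small that index can be. A constant number of random projections per point yields a list of $\gamma n$ candidates that contains a $c$-approximate nearest neighbor with constant probability.

SRS uses the same index for $c$-$k$-ANN queries, which ask for $k$ points such that, for every $i$, the $i$-th is within a factor $c$ of the true $i$-th distance. Here a single missed neighbor can invalidate the answer. A union bound repairs this at the price of a factor $\log k$ in the index size.

It is not clear that this price must be paid. A missed neighbor matters only if nothing at a comparable distance can replace it, so the difficult queries are those whose neighbors form an isolated cluster. An index that sees the whole dataset could try to find these clusters and keep each one together.

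We determine the approximation ratios at which this helps. Our contributions are as follows (see also Table 1).

- **A lower bound below $\sqrt3$.** For every $c<\sqrt3$, an index that produces a candidate list needs $(\log k)^{\Omega(1)}$ bits per point for infinitely many $n$ (Theorem 1). No assumption is made about how the index is built.
- **An upper bound above $\sqrt3$.** For every $c>\sqrt3$, $O(\log\log k)$ bits per point suffice (Theorem 2). This assumes that $n/k$ is large and that the query's distances lie in a bounded range. The hard inputs of Theorem 1 satisfy both assumptions.
- **A counterexample.** Theorem 3 of [18] asserts that an early-terminating run of SRS answers a $c$-$k$-ANN query with probability at least $1/2-1/e$. It fails at the default parameters, already for $k=2$ (Section 5.3).

**Table 1: Bits per point for lists of size $n/2$ on bounded inputs, with $n$ large relative to $k$**

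| Ratio | Distance sketches with a union bound | This paper |
|---|---|---|
| $1<c<\sqrt3$ | $O(\log k)$ | $(\log k)^{\Omega(1)}$ are necessary |
| $c>\sqrt3$ | $O(\log k)$ | $O(\log\log k)$ are sufficient |

Section 4 explains the ideas, Section 5 gives the constructions, and Section 6 contains the proofs.

## 2. PRELIMINARIES

### 2.1 Problem Definition

A dataset is a sequence $x_1,\dots,x_n\in\mathbb R^d$, and points are identified by their positions in it. For a query $q$, write $dist(o)=\|o-q\|$, and let $o_i^*$ be the $i$-th nearest point. As in [18], a *$c$-$k$-ANN answer* consists of $k$ points $o_1,\dots,o_k$ with distinct identifiers and $dist(o_i)\le c\cdot dist(o_i^*)$ for all $i$.

An input is *$r_0$-bounded* if the dataset and the query lie in the unit ball and $dist(o_1^*)\ge r_0$.

A *$(c,k)$-index* with $b$ bits per point, list size $T$ and success probability $p_\tau$ consists of two maps.

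- The *encoder* maps the entire dataset to a string of at most $bn$ bits.
- The *decoder* maps that string and a query to a list of at most $T$ identifiers.

For every allowed input, the list must contain a $c$-$k$-ANN answer with probability at least $p_\tau$. The maps may share randomness free of charge, and their running time is unrestricted.

### 2.2 Polynomials and Analytic Functions

Let $\mathcal P_t$ be the space of polynomial functions of degree at most $t$ on a vector space over $\mathbb F_2$. A nonzero member of $\mathcal P_t$ is nonzero on at least a $2^{-t}$ fraction of the points.

The dual $\mathcal P_t^*$ contains the *evaluations* $\mathrm{ev}_y:P\mapsto P(y)$. For $t\ge2$, any four distinct evaluations are linearly independent, because a product of two affine forms isolates any one of four points.

We use Hadamard's three-circles theorem in the following form. Suppose that $H$ is analytic with $|H|\le1$ on a closed disk of radius $4\omega$, and that $|H|\le\xi$ on the concentric disk of radius $\omega$. Then $|H|\le\sqrt\xi$ on the concentric disk of radius $2\omega$.

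### 2.3 Notations

Let $cnt(q,r)$ be the number of data points within distance $r$ of $q$. A *group* $C$ is a nonempty set of data points. Its minimum enclosing ball has center $\mu_C$ and radius $\rho_C$, and its *score* is

$$sc(q,C)=\sqrt{\|q-\mu_C\|^2+\rho_C^2}.$$

If all of $C$ is within $r$ of $q$, then $sc(q,C)\le r$. This follows because $\mu_C$ is a convex combination of points of $C$ on the boundary of the ball. Logarithms written $\log$ are binary.

## 3. RELATED WORKS

### 3.1 Small Indexes

Distance sketches [6, 16] estimate one bounded distance with failure probability $\xi$ from $O(\log(1/\xi))$ bits. This gives the $O(\log k)$ entries of Table 1. Indyk and Wagner [11] give upper and lower bounds for sketches that name one approximate neighbor. Ingber, Courtade and Weissman [12] study the trade-off between signature length and false positives. We know of no earlier bound showing that, at a fixed $c>1$, an arbitrary data-dependent candidate-list index must grow with $k$.

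### 3.2 Reporting Many Neighbors

Goswami, Jacob and Pagh [9] count the disk pages needed to report $k$ approximate neighbors. They find a threshold at ratio $3$ in $\ell_\infty$, while their lower bound for Hamming space needs $c<1+1/(4k)$. In their model the right pages are identified for free. Identifying the candidates is the cost that we measure.

### 3.3 Rectangles and Polynomial Codes

Our lower bound needs a sparse graph that has a constant Euclidean margin and no large empty rectangle. This is close to the question of whether cheap randomized protocols force large monochromatic rectangles [7, 10]. Wang and Wu [19] construct total functions with efficient randomized protocols and no such rectangles. Our application requires a constant margin, with a distance ratio approaching $\sqrt3$, and we use a different construction.

Several ingredients have known sources.

- The geometry is that of the short code [2], and Lemma 2 is an elementary analogue of optimal Reed–Muller testing [4].
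- Lemma 3 is the derivative argument of [5, 14].
- Lemma 6 applies Weyl differencing to complex measures. Related Fourier bounds for polynomials appear in [3, 8].
- Section 6.4 uses an exposure argument in the style of Kleitman and Winston [15].

## 4. OVERVIEW

*Where $\sqrt3$ comes from.* Start at a query, step to one of its neighbors, then to another query with that neighbor, and then to a neighbor of the second query. Three orthogonal unit steps cover distance $\sqrt3$. In the mean square, a stationary reversible walk in Euclidean space covers no more [1].

For $c>\sqrt3$, therefore, heavily overlapping clusters supply substitutes for one another. Each point needs to record only a constant number of clusters, and a query needs to recognize only $(\log k)^{O(1)}$ of them.

*The hard instance.* For $c<\sqrt3$ we need two properties. Nothing may lie between distances $r$ and $cr$ from a typical query. Also, every large set of points must contain neighbors of every large set of queries. Random points on a sphere lack the first property. Evaluations of polynomials have the first but lack the second, because biased polynomials can certify that two points are not neighbors.

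We remove these certificates by taking a random quotient. The variables are divided into *cells*, most of which are *inactive*. An inactive cell makes a large space of polynomials vanish. These spaces let the distance test compensate for the quotient, so the geometry survives.

If half of the cells were active, no significant bias would survive, and any two large sets would be joined by many edges. Analytic continuation in the activation probability transfers a weaker edge bound to the actual graph. That bound still greatly exceeds the number of edges with too many active cells, so a random sample of the right size keeps the typical edges and loses the exceptional ones.

## 5. OUR CONSTRUCTIONS

### 5.1 A Hard Instance for $c<\sqrt3$

**Theorem 1.** *For every $1\le c<\sqrt3$ there are $r_0,\beta>0$ such that the following holds for every sufficiently large $k$. For infinitely many $n$, and some $d=O_c(\log n)$, every $(c,k)$-index for $r_0$-bounded inputs in $\mathbb R^d$ with $T\le n/2$ and $p_\tau\ge0.1$ uses at least $(\log k)^\beta$ bits per point.*

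The dataset will be sampled from one side of the following graph.

**Proposition 1.** *For every $1\le c<\sqrt3$ there are $r,r_0,C_0>0$ such that, for every sufficiently large integer $\lambda$, there is $\Lambda\in[\lambda,\lambda^{C_0}]$ with the following property. For infinitely many $g$ there is a $\Delta$-regular bipartite graph, with $\Delta\le\sqrt g$, whose sides $\mathcal X,\mathcal Q$ each consist of $g$ points in the unit ball of $\mathbb R^{O_c(\log g)}$, such that:*

1. *All distances between the two sides are at least $r_0$, and those of non-edges exceed $cr$.*
2. *At each vertex, at most $e^{-2\Lambda}\Delta$ edges are longer than $r$.*
3. *With $\delta=2^{-(\lambda-1)/2}$, any $X'\subseteq\mathcal X$ and $Q'\subseteq\mathcal Q$ of size at least $\delta g$ are joined by at least $e^{-\Lambda/2}g\Delta$ edges.*

*Parameters.* Fix $t\ge5$ with $c^2<3-12\cdot2^{-t}$, and put

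$$\varepsilon=2^{-\lambda},\qquad s=128\lambda,\qquad h=\lceil\log(2s4^t)\rceil,\qquad N=2^{t+4}/\varepsilon^2 .$$

*Cells.* A cell is a pair $(M,v)$ with $M\in\mathbb F_2^{(N+h)\times N}$, $v\in\mathbb F_2^N$ and $Mv=0$. It is *active* if $v\ne0$. Counting solutions shows that a uniform cell is active with probability $p_0$, where

$$\frac{p_0}{1-p_0}=(1-2^{-N})2^{-h}.$$

Hence $2^{-h-1}\le p_0\le2^{-h}$. The matrix is there to make $v=0$ the typical case even though $v$ is long. Set

$$\zeta_0=\ln\frac{p_0}{1-p_0},\quad \omega=2^{-t-2},\quad J=\left\lceil\frac{|\zeta_0|}{\omega}\right\rceil,\quad m=\left\lceil\frac{2^{J+2}\lambda}{p_0}\right\rceil,\quad \Lambda=p_0m .$$

Since $|\zeta_0|\le\ln\lambda+O(t)$, we have $\lambda\le\Lambda\le\lambda^{C_0}$ with $C_0$ depending only on $t$.

*The graph.* The variables are $y=(u,w)$, where $u\in\mathbb F_2^a$ and $w=(M_j,v_j)_{j\le m}$. We let $a\to\infty$ with all other parameters fixed. Define

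$$Y=\{y: M_jv_j=0\text{ for all }j\}.$$

Let $\nu_p$ be the following distribution on $Y$. The vector $u$ is uniform. Independently, each cell is active with probability $p$, and is uniform given its state. Thus $\nu_{p_0}$ is uniform on $Y$.

Let $\mathcal P_t$ refer to all the variables $y$. For $i\in\{0,1\}$, let $H_i$ consist of the $z\in\operatorname{span}\{\mathrm{ev}_y:y\in Y\}$ with $z(1)=i$.

Let $A_j$ be the dimension of the space of polynomials of degree at most $j$ in $u$ alone. For $I\subseteq[m]$, let $V_I$ be the span of the polynomials $v_j[i]\cdot F(u)$ with $j\in I$, $i\le N$ and $\deg F\le t-1$.

Lemma 5 will provide a subspace $W\subseteq H_0$, of dimension at most $sNA_{t-1}/2$, with three properties.

- **W1.** If $P\in\mathcal P_t$ is nonconstant on $Y$ and is annihilated by $W$, then $|\mathbb E_{\nu_{1/2}}(-1)^P|\le\varepsilon$.
- **W2.** For every $I$ of size $s$, the restriction map $W\to V_I^*$ is injective.
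- **W3.** The evaluations $\mathrm{ev}_y$, $y\in Y$, are distinct modulo $W$.

Take $\mathcal X=H_0/W$ and $\mathcal Q=H_1/W$. Join $x$ to $x+\mathrm{ev}_y$ for each $y\in Y$. By W3, the degree is $\Delta=|Y|$.

*The embedding.* Draw a polynomial $F$ in three steps.

1. Choose a uniform $s$-subset $I\subseteq[m]$.
2. Let $P=\ell_1\cdots\ell_t$ for independent uniform affine forms $\ell_i$.
3. Choose $Q\in V_I$ uniformly subject to $W$ annihilating $P+Q$, and set $F=P+Q$.

Step 3 is possible by W2. Map each vertex $x$ to the unit vector with coordinates $\sqrt{\Pr[F]}\,(-1)^{x(F)}$. The squared distance between the images of $x$ and $q$ is then

$$4\Pr[(x+q)(F)=1].\tag{1}$$

### 5.2 An Index for $c>\sqrt3$

**Theorem 2.** *Fix $c>1$ and $r_0,\gamma,p_\tau\in(0,1)$. There is a constant $C_1$ such that, for all $k\ge4$, $n\ge C_1k$ and $d$, the $r_0$-bounded inputs admit a $(c,k)$-index with list size $\gamma n$ and success probability $p_\tau$ that uses $O(\log k)$ bits per point. If $c>\sqrt3$, then $O(\log\log k)$ bits per point suffice. The constants depend only on $c,r_0,\gamma,p_\tau$.*

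For $c>\sqrt3$, fix $\sqrt3<c_1<c_2<c_3<c$. The index rests on the following lemma.

**Lemma 1.** *There are constants $L$ and $\eta>0$, depending only on $c_1,c_2,c_3$, with the following property. For every dataset, $r>0$ and $k\ge4$, there are $L$ layers, each a family of disjoint groups, such that for every $q$:*

*(a) every group of score at most $c_2r$ has at least an $\eta$ fraction of its points within $c_3r$ of $q$;*

*(b) some $(\log k)^{O(1)}$ groups of score at most $c_1r$ together contain at least $\min\{k,cnt(q,r)\}$ points within $c_3r$ of $q$.*

*Indexing.* Apply Lemma 1 at the scales $r=r_0(c/c_3)^j$, $j\ge0$, up to the first scale that is at least $2$. The number $S$ of scales is constant.

The *signature* of a group $C$ consists of $\rho_C$ and $\|\mu_C\|$ to constant precision, together with the signs of $O(\log(1/\xi))$ Gaussian projections of $\mu_C$. The signs estimate the angle between $\mu_C$ and $q$ [6]. By Hoeffding's inequality, the signature gives $sc(q,C)$ to within $(c_2-c_1)r/2$, except with probability $\xi$. Each point stores the signatures of its at most $SL$ groups.

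*Querying.* At each scale $r$, collect the points that have a group of that scale with estimated score at most $(c_1+c_2)r/2$. Discard the collection if it has more than $T_0=\gamma n/(2S)$ points. Return the remaining collections and a uniform sample of $\lfloor\gamma n/2\rfloor$ identifiers.

### 5.3 An Example

We show that Theorem 3 of [18] fails. Take the default parameters of SRS: six projections, $c=4$, $T'=0.00242n$, and termination threshold $0.1809$.

Let $k=2$ and $q=0$. The data are orthogonal vectors, two of length $1$ and the rest of length $4.01$. A correct answer must contain both short vectors. By orthogonality, the projections of the data points are independent.

Let $\Psi$ be the $\chi^2(6)$ distribution function. Once SRS holds two points, its test stops it before it fetches any point of squared projected distance above $3$, since $\Psi(16\cdot3/4.01^2)>0.1809$.

The fraction of points below that level converges in probability to $\Psi(3/4.01^2)\in(0,0.0002)$. So SRS terminates early with probability $1-o(1)$ as $n\to\infty$. Its probability of being correct, with or without conditioning on early termination, is at most $\Psi(3)^2+o(1)<0.04$. The claimed bound is $1/2-1/e>0.13$.

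## 6. THEORETICAL ANALYSIS

### 6.1 Distances in the Graph

**Lemma 2.** *For $z\in\mathcal P_t^*$, let $\varphi_t(z)=2^t\Pr[z(\ell_1\cdots\ell_t)=1]$. Then $\varphi_t(z)\ge1$ for $z\ne0$, with equality for evaluations. If $t\ge5$, $z(1)=1$ and $z$ is not an evaluation, then $\varphi_t(z)\ge3-6\cdot2^{-t}$.*

*Proof.* Products of $t$ affine forms span $\mathcal P_t$. So for $z\ne0$, the expression $z(\ell_1\cdots\ell_t)$ is a nonzero multilinear form in the $\ell_i$, and $\varphi_t(z)\ge1$. Equality for evaluations is immediate.

Let $\alpha_t\ge1$ be the minimum of $\varphi_t$ over nonzero non-evaluations. Take such a $z$, with $t\ge4$. For an affine form $\ell$, define $z_\ell\in\mathcal P_{t-1}^*$ by $z_\ell(P)=z(\ell P)$. Let $K$ and $V$ be the kernel and image of $\ell\mapsto z_\ell$, and let $f=\dim V$.

**Case A: $f\le3$.** Modulo $K\cdot\mathcal P_{t-1}$, every member of $\mathcal P_t$ is a function of three fixed affine forms, and so has degree at most $3\le t-1$. If $1\in K$, this would force $z=0$.

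Therefore $1\notin K$, and the common zeros of $K$ form an affine subspace $E$ of dimension $f-1\le2$. Taking a basis of $K$ as coordinates shows that every member of $\mathcal P_t$ vanishing on $E$ lies in $K\cdot\mathcal P_{t-1}$. So $z$ is a sum of $j\in\{2,3,4\}$ distinct evaluations at points of $E$.

The values of $\ell_1\cdots\ell_t$ at distinct points are pairwise independent. Bounding the probability that exactly one of the $j$ values is $1$ gives

$$\varphi_t(z)\ge j-j(j-1)2^{-t}.$$

**Case B: $f\ge4$.** The pairwise sums of the evaluations in $V$ are distinct, and they vanish at the constant $1$. Hence there are at most $2^{f-1}$ such sums, and $V$ contains at most $2^{f-2}$ evaluations. Zero makes up at most $1/16$ of $V$. Thus

$$\varphi_t(z)=2\,\mathbb E_{z'\in V}\,\varphi_{t-1}(z')\ge\tfrac12+\tfrac{11}{8}\alpha_{t-1}.$$

The two cases give $\alpha_t\ge15/8$ for $t\ge4$. For $t\ge5$, Case B then gives $\varphi_t(z)>3$. In Case A, $z(1)=1$ forces $j=3$. $\square$

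**Corollary 1.** *The graph satisfies parts 1 and 2 of Proposition 1, with $r_0^2=4\cdot2^{-t}$ and $r^2=4\cdot2^{-t}(1+2^{1-t})$.*

*Proof.* Let $z\in H_1$ represent $x+q$, and condition on $I$.

Suppose first that $z$ agrees on $V_I$ with no element of $W$. Then $z$ is nonzero on the subspace of $V_I$ annihilated by $W$. Given $P$, the polynomial $Q$ is uniform on a coset of that subspace, so $z(F)$ is a uniform bit.

Otherwise, some $z'\in z+W$ vanishes on $V_I$, and $z(F)=z'(P)$. Lemma 2 applies to $z'$. If $z'=\mathrm{ev}_y$, then $y\in Y$, because every element of $H_1$ annihilates the entries of each $M_jv_j$. In that case $x$ and $q$ are adjacent.

The probability in (1) is therefore at least $2^{-t}$ for all pairs, and at least $(3-6\cdot2^{-t})2^{-t}$ for non-edges. Part 1 follows from

$$\frac{3-6\cdot2^{-t}}{1+2^{1-t}}\ge3-12\cdot2^{-t}>c^2.$$

Now let $y\in Y$ have at most $4\Lambda$ active cells. The set $I$ meets one of them with probability at most $4sp_0\le2\cdot4^{-t}$. If it does not, then $F(y)=P(y)$. So the corresponding edges have length at most $r$. By the Chernoff bound, the remaining $y$ form a fraction at most $(e^3/4^4)^\Lambda\le e^{-2\Lambda}$ of $Y$. $\square$

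### 6.2 Choosing the Quotient

**Lemma 3.** *Let $f:\mathbb F_2^a\to\{\pm1\}$ and $1\le j\le t$. At most $2^{1+N(a+A_{j-1})}$ polynomials $P(u)$ of degree at most $j$ satisfy $|\mathbb E\,f\cdot(-1)^P|\ge\varepsilon/2$.*

*Proof.* Write $\theta=\mathbb E\,f\cdot(-1)^P$. For every $u$,

$$\mathbb E_{u'}\,f(u+u')(-1)^{P(u+u')+P(u)}=\theta\,(-1)^{P(u)}.$$

Estimate the left side with $N$ random shifts $u'$. By Chebyshev's inequality, its sign is wrong with probability at most $1/(N\theta^2)\le2^{-t-2}$.

So some choice of shifts recovers $P$ on all but a $2^{-t-2}$ fraction of the points, which determines $P$. It suffices to specify the sign of $\theta$, the $N$ shifts, and the $N$ derivatives $P(u+u')+P(u)$, each of degree at most $j-1$. $\square$

**Lemma 4.** *For large $a$, at most $2^{sNA_{t-1}/3}$ polynomials $P\in\mathcal P_t$ satisfy $|\mathbb E_{\nu_{1/2}}(-1)^P|>\varepsilon$.*

*Proof.* We first show that an affine subspace of codimension $\kappa$ in the $w$-variables has $\nu_{1/2}$-probability at most $2^{-\kappa/(16N)}$.

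Consider one cell. A nonconstant affine function takes each value with probability at least $1/6$. To see this, use the inactive state if the function involves $M$, and the active state otherwise. Moreover, given $v$, the cell is uniform on an affine subspace of codimension at most $2N+h\le3N$. So a subspace of codimension $\kappa'\ge1$ has probability at most

$$\min\{5/6,\ 2^{3N-\kappa'}\}\le2^{-\kappa'/(16N)}.$$

Here the first term is used for $\kappa'\le4N$ and the second for $\kappa'>4N$. For several cells, put the equations in block triangular form and reveal the cells in order. The bounds multiply, which proves the claim.

Now let $P$ be as in the statement, and let $Z$ be the set of $w$ with $|\mathbb E_u(-1)^{P(u,w)}|\ge\varepsilon/2$. This set has probability at least $\varepsilon/2$. Its affine hull therefore has codimension

$$\kappa\le16N(\lambda+1)\le sN/4.$$

Choose an affine basis $w^0,w^1,\dots$ of the hull from within $Z$. Add $\kappa$ points to obtain an affine basis of the whole $w$-space.

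Let $P_2$ consist of the monomials of $P$ that contain at least two $w$-variables. Since $P+P_2$ is affine in $w$, the polynomial $P$ is determined by the basis, by $P_2$, and by its restrictions to the basis points. We count the choices as $a\to\infty$.

- The basis and $P_2$ have $2^{O(A_{t-2})}$ choices.
- By Lemma 3 with $f=1$, the restriction $P(\cdot,w^0)$ has at most $2^{(N+o(1))A_{t-1}}$ choices.
- For every other basis point $w^i\in Z$, the difference $P(\cdot,w^i)+P(\cdot,w^0)$ has degree at most $t-1$. By Lemma 3 with $f=(-1)^{P(\cdot,w^0)}$, it has $2^{O(A_{t-2})}$ choices.
- At each of the $\kappa$ added points, the difference has at most $2^{A_{t-1}}$ choices.

The total is at most $2^{(N+sN/4+o(1))A_{t-1}}$, which is within the stated bound. $\square$

**Lemma 5.** *For large $a$, some $W\subseteq H_0$ of dimension at most $R=\lfloor sNA_{t-1}/2\rfloor$ satisfies W1, W2 and W3.*

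*Proof.* Let $W$ be spanned by $R$ independent uniform elements of $H_0$.

A polynomial that is nonconstant on $Y$ is annihilated by $W$ with probability $2^{-R}$. By Lemma 4, W1 fails with probability $o(1)$.

No nonzero element of $V_I$ is constant on $Y$, as one sees by setting all $M_j=0$. So $H_0$ maps onto $V_I^*$, which has dimension $sNA_{t-1}$. Hence W2 fails with probability at most $\binom ms2^{R-sNA_{t-1}}=o(1)$.

Finally, $\dim H_0\ge A_t-1$ and $|Y|=2^{a+O(1)}$. So W3 fails with probability at most $|Y|^22^{R-A_t+1}=o(1)$. $\square$

### 6.3 Edges between Large Sets

The next lemma bounds the bias of a polynomial under complex weights. The bound does not depend on the number of variables.

**Lemma 6.** *Let $\sigma=\prod_j\sigma_j$ be a product of complex measures on finite $\mathbb F_2$-vector spaces. Suppose that each $\sigma_j$ has total mass $1$, and that its nonzero values have $|\arg|<\pi/2^{t+1}$. Then every $P$ of degree at most $t$ satisfies*

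$$\Big|\sum_y\sigma(y)(-1)^{P(y)}\Big|\le1.$$

*Proof.* We use induction on $t$. For $t=0$ the sum is $\pm1$. For $t\ge1$, put

$$\tau_j(e)=\sum_y\sigma_j(y)\overline{\sigma_j(y+e)}.$$

The substitution $y\mapsto y+e$ conjugates this sum, so it is real. Each nonzero term has $|\arg|<\pi/2^t\le\pi/2$, so $\tau_j(e)>0$ unless all its terms vanish. Also $\sum_e\tau_j(e)=1$. Thus $\tau=\prod_j\tau_j$ is a probability distribution.

For $\tau_j(e)>0$, define

$$\sigma_j^e(y)=\sigma_j(y)\overline{\sigma_j(y+e)}\big/\tau_j(e).$$

This measure satisfies the hypothesis for degree $t-1$. Expanding the square gives

$$\Big|\sum_y\sigma(y)(-1)^{P(y)}\Big|^2=\mathbb E_{e\sim\tau}\sum_y\prod_j\sigma_j^{e_j}(y_j)\,(-1)^{P(y)+P(y+e)}.$$

The exponent has degree at most $t-1$ in $y$. By induction, each inner sum has modulus at most $1$. $\square$

*Proof of Proposition 1.* Fix $X'$ and $Q'$ of density at least $\delta$. Let $f(y)$ be the probability, over uniform $x\in\mathcal X$, that $x\in X'$ and $x+\mathrm{ev}_y\in Q'$. Put

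$$\Phi(p)=\sum_{y\in Y}\nu_p(y)f(y).$$

This is a polynomial in $p$, and $X'$ and $Q'$ are joined by exactly $\Phi(p_0)g\Delta$ edges.

Translate $\mathcal Q$ onto the group $\mathcal X$ and expand both indicator functions in characters. Every character of $\mathcal X$ comes from a polynomial annihilated by $W$. This gives

$$f(y)=\frac{|X'||Q'|}{g^2}+\sum_Pc_P(-1)^{P(y)},$$

where each $P\in\mathcal P_t$ is annihilated by $W$ and is nonconstant on $Y$. Parseval's identity and the Cauchy–Schwarz inequality give $|X'||Q'|/g^2+\sum_P|c_P|\le1$.

Write $H(\zeta)=\Phi(p)$ for $p=e^\zeta/(1+e^\zeta)$. We need three estimates.

**At $\zeta=0$.** By W1, $H(0)=\Phi(1/2)\ge\delta^2-\varepsilon=\varepsilon$.

**On a strip.** If $|\operatorname{Im}\zeta|<\pi/2^{t+1}$, then $p$ and $1-p$ both have $|\arg|<\pi/2^{t+1}$. Lemma 6 applies to $\nu_p$, so $|H(\zeta)|\le1$. This strip contains every disk of radius $4\omega$ with a real center.

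**Near $\zeta_0$.** If $|\zeta-\zeta_0|\le\omega$, then

$$|p-p_0|=p_0\,\frac{|e^{\zeta-\zeta_0}-1|}{|1+e^\zeta|}\le0.01\,p_0.$$

Since $0\le f\le1$, the Cauchy–Schwarz inequality gives

$$|H(\zeta)|^2\le\Phi(p_0)\sum_y\frac{|\nu_p(y)|^2}{\nu_{p_0}(y)}=\Phi(p_0)\Big(1+\frac{|p-p_0|^2}{p_0(1-p_0)}\Big)^m\le e^{0.01\Lambda}\,\Phi(p_0).$$

Now move a disk of radius $\omega$ from $\zeta_0$ to $0$ in $J$ steps of length at most $\omega$. By the three-circles theorem, each step at worst takes the square root of the bound on $|H|$. Therefore

$$e^{0.01\Lambda}\,\Phi(p_0)\ge\varepsilon^{2^{J+1}}\ge e^{-0.35\Lambda},$$

where the last step uses $\Lambda\ge2^{J+2}\lambda$. This proves part 3. Parts 1 and 2 are Corollary 1.

Since $g\ge2^{A_t-1-R}$ and $\Delta=2^{a+O(1)}$, we have $g\to\infty$ and $\Delta\le\sqrt g$. Finally, the ratio in Corollary 1 exceeds $c$ by a constant. The Johnson–Lindenstrauss lemma [13], followed by rescaling into the unit ball, reduces the dimension to $O_c(\log g)$. This changes $r$ and $r_0$ only by constant factors. $\square$

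### 6.4 Proof of Theorem 1

Take $\lambda=\lfloor(\ln(k/100))^{1/C_0}\rfloor$, so that $k\ge100e^\Lambda$. Take a large graph from Proposition 1, and set $n=\lceil e^\Lambda g/\Delta\rceil$. As $n\ge\sqrt g$, the dimension is $O_c(\log n)$. Draw $x_1,\dots,x_n$ from $\mathcal X$ and $q$ from $\mathcal Q$, uniformly and independently.

**A correct list usually contains every neighbor.** The expected number of data points adjacent to $q$ is at most $2e^\Lambda$. The expected number joined to $q$ by an edge longer than $r$ is at most $2e^{-\Lambda}$. So with probability at least $0.97$, the query has some number $k'\le k$ of neighbors, all within distance $r$.

All other points are farther than $cr$. The first $k'$ points of any correct answer are then exactly these neighbors.

Say that $q$ *survives* if its list contains all its neighbors. We can fix the randomness of the index so that $q$ survives with probability at least $0.07$. Hence, with probability at least $0.03$ over the dataset, at least $0.04g$ queries survive.

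**One string serves few datasets.** Fix a string, and thereby a list for every query. Reveal $\lfloor n/4\rfloor$ data points one at a time. A query is *alive* until a neighbor outside its list is revealed. Stop if fewer than $0.04g$ queries are alive.

At each step, every list omits at least $n/4$ unrevealed identifiers. So some unrevealed identifier $i$ is omitted by a set $Q'$ of at least $0.01g\ge\delta g$ alive queries. Reveal $x_i$ next.

By part 3 of Proposition 1, fewer than $\delta g$ points of $\mathcal X$ have fewer than $e^{-\Lambda/2}\Delta$ neighbors in $Q'$. Thus, whatever happened earlier, the step kills at least $e^{-\Lambda/2}\Delta$ queries with probability at least $1-\delta$.

At most $e^{\Lambda/2}g/\Delta\le n/10$ steps can kill that many queries. If $0.04g$ queries survive, at least $n/8$ steps must therefore fail to do so. This has probability at most

$$2^{n/4}\delta^{n/8}=2^{-(\lambda-5)n/16}.$$

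There are at most $2^{bn+1}$ strings, so $2^{bn+1-(\lambda-5)n/16}\ge0.03$. For large $k$ this gives $b\ge\lambda/20\ge(\log k)^{1/(2C_0)}$. $\square$

### 6.5 Proof of Lemma 1

Scale so that $r=1$, and write $c_1^2=3+4\vartheta$. A group *serves* $q$ if its score is at most $c_1$. A point is *good* for $q$ if it is within $c_3$ of $q$.

**Round groups.** Choose $\tau\in(0,1)$ so that

$$\eta=1-\big(c_2^2+2c_2\sqrt{2\tau}\big)/c_3^2>0.$$

Let $var(C)$ be the mean squared distance of $C$ from its centroid. Call $C$ *round* if $\rho_C^2\le var(C)+2\tau$.

The centroid of a round group is within $\sqrt{2\tau}$ of $\mu_C$. Its mean squared distance from $q$ is therefore at most $sc(q,C)^2+2\sqrt{2\tau}\,sc(q,C)$. By Markov's inequality, round groups satisfy (a).

Suppose that $\rho_C\le1$ and that $C$ is not round. *Trimming* keeps the points within squared distance $var(C)+\tau$ of the centroid. It keeps at least a $\tau/2$ fraction of $C$, and it decreases $\rho_C^2$ by more than $\tau$.

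**Building the layers.** Let $U_1(q)$ consist of the $\min\{k,cnt(q,1)\}$ points nearest to $q$. Let $U_l(q)$ consist of the points of $U_1(q)$ that lie in no group serving $q$ in layers $1,\dots,l-1$. Layer $l$ uses a parameter $\theta_l\in(0,1)$, fixed below.

Repeatedly choose a query $q$ for which $U_l(q)$ has the most points not yet assigned in layer $l$. Stop when that number is zero. Let $C$ be the set of these points, and apply the following operations until neither is possible.

- If $C$ is not round, trim it.
- If a group of an earlier layer contains more than a $\theta_l$ fraction of $C$, but not all of it, intersect $C$ with that group.

Then add $C$ to layer $l$.

The first operation occurs at most $1/\tau$ times, and the second at most once per earlier layer. So $C$ retains at least a fraction $\kappa_l=(\tau/2)^{1/\tau}\theta_l^{\,l}$ of its initial size.

**A constant number of layers suffices.** Suppose that $x\in U_{L+1}(q)$ for some $q$. Then $x$ was assigned in every layer $l\le L$, to a group $C_l$ created for some query $q_l$. For $i<l$, the group $C_i$ does not serve $q_l$.

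Pass to a subsequence of at least $L/\lceil1/\vartheta\rceil$ layers whose squared radii $\rho_l^2$ differ by at most $\vartheta$, and renumber them. Put

$$u_l=q_l-x,\qquad v_l=\mu_{C_l}-x,\qquad \sigma_l=\sqrt{1-\rho_l^2}.$$

Then $\|u_l\|\le1$, $\|v_l\|\le\rho_l$ and $\|u_l-v_l\|\le\sigma_l$. For $i<l$, the inequality $\|u_l-v_i\|^2+\rho_i^2>3+4\vartheta$ gives

$$\langle u_l,v_i\rangle<\rho_i^2-1-2\vartheta\le-\sigma_l^2-\vartheta.$$

With $w_j=v_1+\dots+v_j$, it follows that

$$\langle v_{j+1},w_j\rangle\le-j(\sigma_{j+1}^2+\vartheta)+\sigma_{j+1}\|w_j\|\le-j\vartheta+\frac{\|w_j\|^2}{4j}.$$

Consequently,

$$\frac{\|w_{j+1}\|^2}{j+1}\le\frac{\|w_j\|^2}{j}+\frac{1-2j\vartheta}{j+1}.$$

The last term tends to $-2\vartheta$, and $\|w_1\|\le1$. Since the left side is nonnegative, the length of the subsequence is bounded in terms of $\vartheta$. For a large enough constant $L$, every $U_{L+1}(q)$ is therefore empty.

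**Selecting few groups.** Fix $q$. The sets $Z_l=U_l(q)\setminus U_{l+1}(q)$ partition $U_1(q)$. From each layer $l$ we select groups that serve $q$ and contribute at least $|Z_l|$ new good points. This will prove (b).

Let $b_l\ge1$ be a bound, valid for all queries, on the number of groups selected before layer $l$. Start with $b_1=1$, and set $\theta_l=\eta/(2b_l)$.

Select the groups of layer $l$ that meet $Z_l$, in order of creation, until the quota is met. Each such group $C$ serves $q$. It contains a point of $U_l(q)$, so it lies inside no group selected from an earlier layer. Each of those groups thus contains at most $\theta_l|C|$ of its points. By (a), $C$ contributes at least $\eta|C|/2$ new good points.

Let $e>0$ be the unmet quota just before $C$ is selected. Every point of $Z_l$ assigned before $C$ was created has already been counted as a new good point. So at least $e$ points of $U_l(q)$ were unassigned at that time, and the greedy rule gives $|C|\ge\kappa_le$.

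Each selection therefore multiplies the unmet quota by at most $1-\eta\kappa_l/2$. The groups cannot run out first, because they cover $Z_l$. As $|Z_l|\le k$, we may take

$$b_{l+1}=b_l+O\big(b_l^{\,l}\log k\big).$$

After $L$ layers this is $(\log k)^{O(1)}$. $\square$

### 6.6 Proof of Theorem 2

Let $c>\sqrt3$. The list has size at most $\gamma n$ by construction. We show that, at each scale $r$, it contains $\min\{k,cnt(q,r)\}$ points within $c_3r$ of $q$, except with probability $(1-p_\tau)/S$.

**Case A: $cnt(q,c_3r)>\eta T_0/(2L)$.** The uniform sample contains $\Omega(n)$ such points in expectation. If $C_1$ is large, Chebyshev's inequality shows that it contains $k$ of them with the required probability.

**Case B: $cnt(q,c_3r)\le\eta T_0/(2L)$.** By Lemma 1(a), the groups of score at most $c_2r$ have total size at most $T_0/2$. The other groups contribute at most $L\xi n$ points in expectation. So the collection is discarded with probability at most $2L\xi n/T_0=O(\xi)$.

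The groups of Lemma 1(b) are all accepted, except with probability $\xi(\log k)^{O(1)}$. A choice of $\xi$ with $\log(1/\xi)=O(\log\log k)$ makes both errors small enough. This gives the stated index size.

Now suppose that all scales succeed. For $i\le k$, take the smallest scale $r\ge dist(o_i^*)$. The list contains $i$ points within $c_3r\le c\cdot dist(o_i^*)$. Its $k$ nearest points therefore form a $c$-$k$-ANN answer.

For general $c>1$, take $c_1=1<c_2<c_3<c$ and a single layer of singleton groups. Part (a) of Lemma 1 then holds with $\eta=1$, and part (b) holds with $k$ groups. The same argument gives $O(\log k)$ bits per point. $\square$

## 7. DISCUSSIONS

*What the lower bound covers.* Every point that SRS fetches is among the first $T'+k-1$ points in projected order. Early termination only shortens this list. Theorem 1 therefore applies to SRS with finite-precision signatures, and equally to learned or quantized indexes that are followed by reranking.

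It does not cover methods that use fetched points to nominate new candidates, such as graph search or function inversion [17]. It also assumes that identifiers are fixed, as in a secondary index.

*What remains open.* The lower bound is asymptotic: its exponent $\beta$ is small, and its datasets are very large compared with $k$. We do not know whether $\Omega(\log k)$ bits are needed below $\sqrt3$, or whether $O(1)$ bits suffice above it. The case $c=\sqrt3$ is open, as is the removal of $r_0$ from Theorem 2. We make no claim about construction or query time.

## 8. CONCLUSIONS

On bounded Euclidean inputs with $n$ large relative to $k$, the cost of producing a candidate list for $c$-$k$-ANN queries has a threshold at $c=\sqrt3$. For $1<c<\sqrt3$ and a suitable $r_0$, the worst-case cost is $(\log k)^{\Theta(1)}$ bits per point, so no constant-size signature serves all $k$. For $c>\sqrt3$, overlapping clusters can replace one another, and $O(\log\log k)$ bits per point are enough.
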